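\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{problem}{Problem}
\newtheorem{subproblem}{Problem}[problem]
\renewcommand{\thesubproblem}{\theproblem\Alph{subproblem}}

\newcommand{\alg}{SwitchTLL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathtt{LP}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\NX}{\mathsf{N}_X}
\newcommand{\NY}{\mathsf{N}_Y}

\title{\alg: Exact Analysis of Two-Level Lattice Neural Networks\\
in Smoothed Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \alg, an exact verification algorithm for Two-Level Lattice (TLL)
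Neural Networks (NNs). For a TLL NN with $n$ inputs, $N$ local linear functions
and $M$ selector sets, the verifier Fast BATLLNN decides box-like output
constraints by enumerating up to order $N^n$ regions. We show that this power of
$N$ can be replaced by a power of a logarithm once the biases of an arbitrary
network receive independent Gaussian noise of standard deviation $\sigma$. If
there are $m$ outputs and each local linear function varies by at most $D$ on the
input box, then \alg{} covers the box by an expected
$O(1+m(D/\sigma)\log M\sqrt{\log N})^n$ polytopes on which the network is affine.
For fixed $n$, $m$ and $D/\sigma$, this takes time nearly linear in the size of
the network, and it settles all polytopic output constraints, box-like or not.
The number of polytopes is optimal for scalar networks with $M=N$. A variant runs
in quasi-polynomial expected time in every input dimension when the weights and
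inputs have bounded Euclidean norm. The main tool is a switching lemma for
real-valued max--min functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Neural Network (NN) that controls a safety-critical system has to be formally
verified, and a closed-loop analysis poses many verification queries about the
same network. The Two-Level Lattice (TLL) architecture \cite{aren} is attractive
in this setting because, for a fixed number $n$ of inputs, each query can be
answered in polynomial time \cite{bounding}. Ferlez, Khedr and Shoukry
\cite{batllnn} halved the leading exponent for box-like output constraints. For a
TLL NN with $N$ local linear functions and $M$ selector sets, their verifier Fast
BATLLNN takes time
\begin{equation}\label{eq:old}
  O\big(M\cdot N^{n+3}\cdot \LP(N+\NX,n)/n!\big)
\end{equation}
per output. Here $\NX$ counts the input constraints, and $\LP(k,n)$ is the cost
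of a linear program (LP) with $k$ constraints and $n$ variables. The factor $N^n$
counts the regions of a hyperplane arrangement. Hyperplanes in general position
attain this count, so the arrangement stays large when the network is perturbed.

In this paper, we propose \alg, a verifier whose smoothed complexity, in the
sense of Spielman and Teng \cite{st}, has no such factor. An adversary chooses a
TLL NN with $m$ outputs, and each bias of a local linear function then receives
independent Gaussian noise of standard deviation $\sigma$. Let $D$ bound the
variation of each local linear function on a box containing the inputs. We prove
(Theorem~\ref{thm:main}) that \alg{} verifies the resulting network in expected
time
\begin{equation}\label{eq:new}
  O\Big(K\cdot\big(mNM+\NY\cdot\LP(4n+\NX,n)\big)\Big),\qquad
  K=C^n\Big(1+\frac{mD}{\sigma}\log(2M)\sqrt{\log(2N)}\Big)^{n},
\end{equation}
where $C$ is an absolute constant and $\NY$ counts the output constraints. Thus
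\textbf{the exponent $n$ moves from the size of the network to its logarithm},
the LPs no longer grow with $N$, and the output constraint may be any convex
polytope. The property may be chosen after the noise is known, and it need not
hold or fail with any margin.

The main contribution behind \eqref{eq:new} is structural. A scalar TLL NN is the
real-valued analogue of a Boolean formula in disjunctive normal form (DNF). On a
small box of inputs, most local linear functions stay strictly above or strictly
below the output, and the noise makes the set of remaining ones random.
Restricting to a small box therefore acts like a random restriction of a DNF. We
prove a switching lemma for this situation. It shows that the network is
described by an expected number of at most $K$ affine pieces, and that they can
be found quickly. We also show that this number is optimal for $m=1$ and $M=N$,
and we obtain a bound whose exponent does not involve $n$ at all
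(Section~\ref{sec:scale}).

The scope of these results deserves comment. We do not lower the worst-case
exponent in \eqref{eq:old}, although that guarantee can be retained
(Remark~\ref{rem:worst}). The network being verified is the perturbed one. Its
weights and selector sets are arbitrary, and the noise can be polynomially small:
for fixed $m$ and $M$ polynomial in $N$, the factor $K$ is polynomially smaller
than $N^n$ whenever $D/\sigma\le N^{\alpha}$ for a fixed $\alpha<1$. Finally, our
results are theoretical. We have not optimized the constants, and we report no
experiments.

\medskip\noindent\textbf{Related work:}
The closest results are \eqref{eq:old} and those of Ferlez and Shoukry
\cite{bounding,reach}, who treat general output constraints and exact
reachability using $O(m^nN^{2n}/n!)$ regions. The paper \cite{reach} also
subdivides the input set using a Lipschitz constant, which gives approximate
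bounding boxes at a cost that grows with the accuracy. We subdivide as well, but
our output is exact.

For general ReLU NNs, verification is W[1]-hard in the input dimension
\cite{froese}. Soltanalian \cite{solt} showed that it has no smoothed
polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and noted
that this does not rule out fixed dimension or special architectures. Hanin and
Rolnick \cite{hr} bound the expected number of activation regions of a random ReLU
NN by a quantity of order $(\#\text{neurons})^n/n!$ per unit volume; see
\cite{tm} for maxout networks. The case $M=1$ is dual to a convex hull problem,
and smoothed bounds for convex hulls appear in \cite{dggt}. We know of no earlier
smoothed bound for TLL NNs.

Our technique comes from circuit complexity. The switching lemma is due to
H{\aa}stad \cite{hastad}. We borrow the canonical decision tree, and the idea of
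comparing a bad restriction with a more likely one, from Razborov's proof of it
\cite{razborov}. Rossman \cite{rossman} proved a version in which the logarithm
of the number of terms replaces their width, and Impagliazzo, Matthews and Paturi
\cite{imp} used switching to decide satisfiability. Those lemmas do not apply
directly here, since our variables are arbitrarily biased and the threshold that
defines the restriction is the random output of the network itself.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\log$ for the binary logarithm and $\ln$ for the
natural one. A box is a product of compact intervals. Running time counts
arithmetic operations and comparisons of real numbers; rounding a value of the
network to a multiple of a given step also counts as one operation. The standard
normal density and upper tail are $\varphi$ and
$\Psi(u)=\int_u^\infty\varphi$. We use the standard facts that $g=-\ln\Psi$ is
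convex and that
\begin{equation}\label{eq:mills}
  u\Psi(u)\le\varphi(u)\le(u+1)\Psi(u),\qquad
  \Psi(u)\le\tfrac12e^{-u^2/2}\qquad(u\ge0).
\end{equation}

\subsection{Two-Level Lattice Neural Networks}
We need only the function that a TLL NN computes. Its realization by ReLU layers
is described in \cite{aren,batllnn}.

\begin{definition}[TLL NN]
A \textbf{scalar TLL NN of size $(N,M)$} consists of \textbf{local linear
functions} $\ell_i(x)=w_i\cdot x+\beta_i$, $i\in[N]$, and non-empty
\textbf{selector sets} $s_1,\dots,s_M\subseteq[N]$. It computes
\[
  f(x)=\Phi\big(\ell_1(x),\dots,\ell_N(x)\big),\qquad
  \Phi(y)=\max_{j\in[M]}\min_{i\in s_j}y_i .
\]
We call the $w_i\in\R^n$ its weights and the $\beta_i$ its biases. A
\textbf{multi-output TLL NN} $F=(f_1,\dots,f_m)$ consists of $m$ scalar TLL NNs
of the same size, each with its own parameters. Its \textbf{variation} on a box
$Q_0$ is the maximum $D$ of $w\cdot(x-x')$ over its $mN$ weights $w$ and all
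$x,x'\in Q_0$.
\end{definition}

The variation does not depend on the biases. We assume $D>0$, since otherwise $F$
is constant on $Q_0$.

\subsection{Smoothed Networks}
Our upper bounds use only the following property of the noise.

\begin{definition}[Smoothed TLL NN]
A real random variable $Y$ is \textbf{$\kappa$-regular} if
$G(v)=-\ln\Pr[Y\ge v]$ is finite, convex and differentiable on $\R$, and
$G'\le\kappa(G+1/N)$. A TLL NN of size $(N,M)$ is \textbf{$\kappa$-smoothed} if
its weights and selector sets are fixed and its $mN$ biases are independent and
$\kappa$-regular. For such a network we put
\[
  \Lambda=\kappa\log(2M).
\]
\end{definition}

Regularity is preserved by adding a constant. Moreover, let $y_1,\dots,y_N$ be
independent and $\kappa$-regular, with functions $G_i$, and put
$G_U=\sum_{i\in U}G_i$ for non-empty $U\subseteq[N]$. Then
$\Pr[\min_{i\in U}y_i\ge v]=e^{-G_U(v)}$ and $G_U'\le\kappa(G_U+1)$, so
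\begin{equation}\label{eq:growth}
  G_U(v+s)+1\le e^{\kappa s}\big(G_U(v)+1\big)\qquad(s\ge0).
\end{equation}

\begin{proposition}\label{prop:gauss}
A Gaussian variable with any mean and standard deviation $\sigma$ is
$\kappa$-regular for $\kappa=2(1+\sqrt{2\ln N})/\sigma$.
\end{proposition}
\begin{proof}
By translation and scaling, take $G=g$, so that $g'=\varphi/\Psi$. Let $u\ge0$.
By \eqref{eq:mills}, $g'(u)\le u+1\le2\ln2+u^2\le2g(u)$. Next,
$g(-u)=-\ln(1-\Psi(u))\ge\Psi(u)$, so $g'(-u)\le2\varphi(u)\le2(u+1)g(-u)$. This
suffices if $u\le\sqrt{2\ln N}$. For larger $u$ we have
$g'(-u)\le2\varphi(u)\le1/N$.
\end{proof}

\begin{remark}
If the weights are perturbed too, independently of the biases, then all our upper
bounds hold conditionally on the weights.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

We consider the following problem. When $P_Y$ is a product of intervals, it is
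the problem solved by Fast BATLLNN.

\begin{problem}\label{prob:main}
Let $F:\R^n\to\R^m$ be a TLL NN of size $(N,M)$ and let $Q_0\subset\R^n$ be a
box. Let $P_X\subseteq Q_0$ and $P_Y\subseteq\R^m$ be intersections of $\NX$ and
$\NY$ closed half-spaces. Decide whether $F(x)\in P_Y$ for all $x\in P_X$.
\end{problem}

We solve it through an object that does not depend on $P_X$ or $P_Y$. An
\textbf{affine cover} of $F$ on a set $Q$ is a finite list of closed convex
polyhedra $R$, called \textbf{pieces}, whose union contains $Q$, each given with
an affine map that agrees with $F$ on $R$. Pieces may overlap or be empty. Given
an affine cover on $Q_0$, Problem~\ref{prob:main} takes $\NY$ LPs per piece: for
each constraint $a\cdot y\le a_0$ of $P_Y$, maximize $a\cdot F(x)$ over
$R\cap P_X$ and compare the result with $a_0$.

We construct the cover in two stages. For $c\in\R^n$ and $r>0$, let
\[
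  Q(c,r)=\{x:\ |w\cdot(x-c)|\le r\text{ for every weight $w$ of }F\}.
\]

\begin{subproblem}[Local Cover]\label{prob:local}
Given $c$, $r$ and a polyhedron $Q\subseteq Q(c,r)$, find an affine cover of $F$
on $Q$.
\end{subproblem}

\begin{subproblem}[Global Cover]\label{prob:global}
Find an affine cover of $F$ on $Q_0$, without knowing the distribution of the
biases.
\end{subproblem}

\section{\alg: Theory}\label{sec:theory}

We first solve Problem~\ref{prob:local} with a decision tree, and show that this
tree is shallow when $r$ is small compared with $1/(m\Lambda)$. We then solve
Problem~\ref{prob:global} by subdivision, and finally derive the overall
complexity.

\subsection{Solving Problem~\ref{prob:local}}

Consider a scalar output $f$, and put $y_i=\ell_i(c)$. Let $v$ be the integer
multiple of $r$ with $v+2r\le\Phi(y)<v+3r$. For $x\in Q(c,r)$ we have
$|\ell_i(x)-y_i|\le r$ for all $i$, and hence $v+r\le f(x)<v+4r$. Consequently,
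\begin{equation}\label{eq:lowhigh}
  y_i<v\ \Rightarrow\ \ell_i(x)<f(x),\qquad\qquad
  y_i\ge v+5r\ \Rightarrow\ \ell_i(x)>f(x).
\end{equation}
Only the remaining indices need to be compared with $f(x)$. The following tree
examines them one selector set at a time.

\begin{definition}[Canonical Tree]
Let $y\in\R^N$, $v\in\R$ and $\rho>0$ be arbitrary. An index $i$ is \textbf{free}
if $v\le y_i<v+\rho$. A selector set is \textbf{live} if $y_i\ge v$ for all its
indices. Each node of the binary tree $\mathcal T(y,v,\rho)$ is labelled by a
pair $(A,B)$ of disjoint sets of free indices, and the root is labelled
$(\emptyset,\emptyset)$.
\begin{itemize}
\item The node is an \textbf{upper leaf} if some live set has all its free
  indices in $A$.
\item The node is a \textbf{lower leaf} if every live set meets $B$.
\item Otherwise, take the first live set that is disjoint from $B$, and let $i$
  be its least free index outside $A$. The node \textbf{queries} $i$. Its
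  \textbf{up} child is $(A\cup\{i\},B)$ and its \textbf{down} child is
  $(A,B\cup\{i\})$.
\end{itemize}
\end{definition}

No leaf is of both kinds, because $B$ consists of free indices outside $A$. A
node $(A,B)$ has depth $|A|+|B|$.

Now return to the particular $y$ and $v$ above, and take $\rho=5r$. Since
$v\le\Phi(y)<v+\rho$, some set is live and every live set has a free index. So
the tree has depth $d\ge1$. We call $d-1$ the \textbf{excess} of $f$, and we let
$\chi(c,r)$ be the sum of the excesses of the $m$ outputs of $F$. An upper leaf
bounds $f$ from below and a lower leaf bounds it from above, so a pair of leaves
can determine $f$. Formally, we have the following.

\begin{proposition}\label{prop:local}
The canonical trees of the outputs give an affine cover of $F$ on any polyhedron
$Q\subseteq Q(c,r)$. It has at most $4^{\chi(c,r)}$ pieces, each cut out of $Q$
by at most $2\chi(c,r)$ inequalities.
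\end{proposition}
\begin{proof}
It suffices to treat one output $f$, and then to intersect one piece from each
output in all possible ways. Consider an upper leaf $(A,B)$ and a lower leaf
$(A',B')$ whose paths separate at a node that queries $i$, with the first going
up and the second going down. To this pair we associate the piece
\[
  R=\{x\in Q:\ \ell_a(x)\ge\ell_i(x)\ \ \forall a\in A,\quad
  \ell_b(x)\le\ell_i(x)\ \ \forall b\in B'\}.
\]
A tree of depth $d$ has at most $2^d$ leaves, and so at most $4^{d-1}$ such
pairs. Since $i\in A\cap B'$, at most $2(d-1)$ of the inequalities are
non-trivial.

\emph{We have $f=\ell_i$ on $R$.} Let $x\in R$. Some live set has all its free
indices in $A$. Like every selector set, it contains an index $a$ with
$\ell_a(x)\le f(x)$. By \eqref{eq:lowhigh} this index is free, so $a\in A$ and
$f(x)\ge\ell_i(x)$. Next, let $s$ be a selector set that attains the maximum in
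$f(x)$. All its functions are at least $f(x)$ at $x$, so $s$ is live by
\eqref{eq:lowhigh}. Hence it contains some $b\in B'$, and
$f(x)\le\ell_b(x)\le\ell_i(x)$.

\emph{The pieces cover $Q$.} Let $x\in Q$. Walk from the root, going up at a
query $i$ exactly when $\ell_i(x)\ge f(x)$. A selector set that attains the
maximum is live and never meets $B$, so this walk ends at an upper leaf. Walk
again, going up exactly when $\ell_i(x)>f(x)$. If this walk ended at an upper
leaf, then by \eqref{eq:lowhigh} all functions of some selector set would exceed
$f(x)$ at $x$, which is impossible. So it ends at a lower leaf. The two walks
therefore separate, at a query $i$ with $\ell_i(x)=f(x)$, and $x$ lies in the
piece of this pair of leaves.
\end{proof}

It remains to bound the excess of a smoothed network. We cannot treat $v$ as
fixed, since it depends on $y$. Instead, we compare each long path in the tree for
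the window $[v,v+\rho)$ with a much more likely event for a wider window
$[v,v+\delta)$. That event forces $\Phi(y)$ to lie in the wider window, which
will allow us to sum over all $v$.

\begin{proposition}[Switching Lemma]\label{prop:switch}
Let $F$ be $\kappa$-smoothed. For all fixed $c\in\R^n$ and $r>0$, and every
integer $k\ge0$,
\[
  \Pr[\chi(c,r)\ge k]\le(2000\,m\Lambda r)^k .
\]
\end{proposition}
\begin{proof}
First let $m=1$ and $k\ge1$. The variables $y_i=\ell_i(c)$ are independent and
$\kappa$-regular, with functions $G_i$. Put
\[
  t=k+1,\qquad\rho=5r,\qquad\delta=\frac1{5\Lambda},\qquad
  \varepsilon=\frac\rho\delta=25\Lambda r,\qquad\gamma=\frac1{4\log(2M)} .
\]
The claimed bound is $(80\varepsilon)^{t-1}$, so we may assume
$\varepsilon\le1$. Since $\gamma\le1/4$, we have
$\kappa\delta=4\gamma/5\le\ln(1+\gamma)$. Let $d_v$ be the depth of
$\mathcal T(y,v,\rho)$. It suffices to prove
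\begin{equation}\label{eq:goal}
  \sum_{v\in r\mathbb Z}\Pr[d_v\ge t]\le(80\varepsilon)^{t-1}.
\end{equation}

\emph{Step 1: describing a long path.}
Fix $v$, and condition on the set $Z=\{i:y_i\ge v\}$. This determines the live
sets, and the $y_i$ remain independent. For $\eta\in\{\rho,\delta\}$, let
$W_\eta=\{i\in Z:y_i<v+\eta\}$. Thus $W_\rho$ is the set of free indices.

For a sequence of indices $b=(b_1,\dots,b_q)$, let $T_p$ be the first live set
disjoint from $\{b_1,\dots,b_{p-1}\}$, and put
\[
  B=\{b_1,\dots,b_q\},\qquad
  A^*=\bigcup_{p\le q}\{i\in T_p:i<b_p\},\qquad
  U=\bigcup_{p\le q}T_p .
\]
Call $b$ a \emph{chain} if $T_p$ exists and contains $b_p$ for every $p\le q$,
and $A^*\cap B=\emptyset$. The chains and their associated sets depend only on
$Z$, and $A^*\cup B\subseteq U\subseteq Z$. Let $\Hit_\eta(b)$ be the event that
every live set meets $B\cup(W_\eta\setminus A^*)$. It depends only on the $y_i$
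with $i\in Z\setminus(A^*\cup B)$. For a chain of length $1\le q\le t$, define
\begin{align*}
  \mathcal E(b)&=\{B\subseteq W_\rho\}\cap\{|A^*\cap W_\rho|\ge t-q\}
     \cap\Hit_\rho(b),\\
  \mathcal E'(b)&=\{B\subseteq W_\delta\}\cap\{A^*\cap W_\delta=\emptyset\}
     \cap\Hit_\delta(b).
\end{align*}
In each line, the three events are independent given $Z$.

We claim that $d_v\ge t$ implies some $\mathcal E(b)$. Take an internal node of
depth $t-1$, let $(A,B)$ be its down child, and list $B$ as $b_1,\dots,b_q$ in the
order of querying. After $b_{p-1}$ and up to $b_p$, the path queries in increasing
order the free indices of $T_p$ that are not yet in $A$, and it goes up at each
one before $b_p$. Hence $A=A^*\cap W_\rho$. Since $B\subseteq W_\rho\setminus A$,
the sequence $b$ is a chain, and $|A^*\cap W_\rho|=t-q$. The parent node is not an
upper leaf, so every live set meets $W_\rho\setminus A=W_\rho\setminus A^*$. This
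proves the claim.

\emph{Step 2: widening the window.}
Let $H_i=G_i(v+\delta)-G_i(v)$ and $H(S)=\sum_{i\in S}H_i$. For $i\in Z$,
convexity of $G_i$ gives
\[
  \Pr[i\in W_\rho\mid Z]\le G_i(v+\rho)-G_i(v)\le\varepsilon H_i,
  \qquad\text{while}\qquad
  \Pr[i\in W_\delta\mid Z]=1-e^{-H_i}\ge H_ie^{-H_i}.
\]
A union bound over the subsets of $A^*$ of size $t-q$ gives
\[
  \Pr\big[|A^*\cap W_\rho|\ge t-q\mid Z\big]
  \le\frac{(\varepsilon H(A^*))^{t-q}}{(t-q)!}\le\varepsilon^{t-q}e^{H(A^*)}.
\]
Also $\Hit_\rho(b)\subseteq\Hit_\delta(b)$. Writing
$\omega=\Pr[\Hit_\delta(b)\mid Z]\prod_{i\in B}H_i$, we obtain
$\Pr[\mathcal E(b)\mid Z]\le\varepsilon^te^{H(A^*)}\omega$ and
$\Pr[\mathcal E'(b)\mid Z]\ge e^{-H(B)-H(A^*)}\omega$. Therefore
\begin{equation}\label{eq:compare}
  \Pr[\mathcal E(b)\mid Z]\le\varepsilon^t\,e^{2H(U)}\,\Pr[\mathcal E'(b)\mid Z].
\end{equation}
On $\mathcal E'(b)$, each $b_p$ is the least element of $T_p\cap W_\delta$, and
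$T_p$ is determined by $b_1,\dots,b_{p-1}$. So the events $\mathcal E'(b)$ for
distinct chains of the same length are disjoint. Each of them implies
$v\le\Phi(y)<v+\delta$, because $T_1$ is live and every live set meets
$W_\delta$.

\emph{Step 3: bounding $H(U)$.}
Define a random variable that does not depend on $v$:
\[
  X=\max_V\ G_V\Big(\min_{i\in V}y_i\Big),
\]
where $V$ ranges over the unions of between $1$ and $t$ selector sets. There are
at most $M^t$ such unions. For each of them, $e^{-G_V}$ is the continuous survival
function of $\min_{i\in V}y_i$, so $G_V(\min_{i\in V}y_i)$ is exponential with
mean $1$. Thus $\E e^{X/2}\le2M^t$. Since $4\gamma\le1$, Jensen's inequality gives
\begin{equation}\label{eq:moment}
  \E e^{2\gamma(X+1)}\le e^{1/2}(2M^t)^{4\gamma}\le e^{1/2}\,2^t .
\end{equation}
For a chain of length at most $t$, the set $U$ is one of these unions, and
$\min_{i\in U}y_i\ge v$. By \eqref{eq:growth},
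\begin{equation}\label{eq:HU}
  H(U)\le(e^{\kappa\delta}-1)\big(G_U(v)+1\big)\le\gamma(X+1).
\end{equation}

\emph{Step 4: summing.}
Sum \eqref{eq:compare} over the chains of each length $q\in[t]$, use
\eqref{eq:HU} and the disjointness from Step~2, and average over $Z$. This gives
\[
  \Pr[d_v\ge t]\le t\,\varepsilon^t\,
  \E\Big[e^{2\gamma(X+1)}\,\mathbf 1\{v\le\Phi(y)<v+\delta\}\Big].
\]
For each $y$, the indicator is non-zero for at most $\delta/r+1\le6/\varepsilon$
values $v\in r\mathbb Z$. By \eqref{eq:moment}, the sum in \eqref{eq:goal} is
therefore at most $10\,t\,2^t\varepsilon^{t-1}$. Since $10\,t\,2^t\le80^{t-1}$
for $t\ge2$, this proves \eqref{eq:goal}.

Finally, let $m$ be arbitrary. If $\chi(c,r)\ge k$, then there are integers
$k_1,\dots,k_m\ge0$ with sum $k$ such that output $l$ has excess at least $k_l$
for every $l$. There are at most $m^k$ such tuples. The outputs are independent,
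so each tuple has probability at most $(2000\Lambda r)^k$.
\end{proof}

\subsection{Solving Problem~\ref{prob:global}}

Halving every side of a box produces $2^n$ boxes and halves $r$. By
Proposition~\ref{prop:switch}, it also divides our bound on the probability of an
excess above $n$ by $2^{n+1}$. This suggests accepting a box when its excess is at
most $n$, and splitting it otherwise. The rule requires no knowledge of the
noise.

\begin{algo}[\alg]\label{alg:main}
Compute the variation $D$ of $F$ on $Q_0$, and call $\mathtt{cover}(Q_0,0)$,
where $\mathtt{cover}(Q,h)$ does the following.
\begin{enumerate}
\item Let $c$ be the center of $Q$, and let $r=D2^{-h-1}$.
\item Grow the canonical tree of each output, stopping at depth $n+1$.
\item If all trees are complete and $\chi(c,r)\le n$, output the cover of $Q$ from
  Proposition~\ref{prop:local}.
\item Otherwise, halve every side of $Q$, and call $\mathtt{cover}(Q',h+1)$ for
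  each of the $2^n$ resulting boxes $Q'$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:global}
Whenever Algorithm~\ref{alg:main} halts, it outputs an affine cover of $F$ on
$Q_0$ in which each piece is defined by at most $4n$ inequalities. If $F$ is
$\kappa$-smoothed, then the expected number of calls to $\mathtt{cover}$ is at
most $1+4(2000\,m\Lambda D)^n$.
\end{proposition}
\begin{proof}
A box at level $h$ has variation $D2^{-h}$, so it is contained in $Q(c,r)$. The
first claim now follows from Proposition~\ref{prop:local}, since a box is defined
by $2n$ inequalities.

Put $\mu=1000\,m\Lambda D$. There are $2^{nh}$ possible boxes at level $h$, and
their centers do not depend on the biases. Such a box is split only if
$\chi(c,r)\ge n+1$. By Proposition~\ref{prop:switch}, the expected number of
splits is at most
\[
  \sum_{h\ge0}2^{nh}\min\big\{1,(\mu2^{-h})^{n+1}\big\}
  =\sum_{h\ge0:\,2^h\le\mu}2^{nh}+\mu^{n+1}\sum_{h\ge0:\,2^h>\mu}2^{-h}
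  \le4\mu^n .
\]
Each split causes $2^n$ further calls.
\end{proof}

\subsection{On the Complexity of \alg}

\subsubsection{Complexity of Problem~\ref{prob:main}}
We can now state the main result. With the value of $\kappa$ from
Proposition~\ref{prop:gauss}, it gives \eqref{eq:new}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$F:\R^n\to\R^m$ be a $\kappa$-smoothed TLL NN of size $(N,M)$ with variation $D$
on $Q_0$, and put
\[
  K=C^n\big(1+mD\kappa\log(2M)\big)^n .
\]
Then \alg{} halts with probability one. In expected time $O(K\,mNM)$, it computes
an affine cover of $F$ on $Q_0$ whose expected number of pieces is at most $K$.
Consequently, Problem~\ref{prob:main} is decided exactly in expected time
\[
  O\Big(K\cdot\big(mNM+\NY\cdot\LP(4n+\NX,n)\big)\Big).
\]
For given $\NX$ and $\NY$, this holds even if $P_X$ and $P_Y$ depend on the
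biases.
\end{theorem}
\begin{proof}
One call to $\mathtt{cover}$ evaluates the local linear functions in time
$O(mNn)$. It builds fewer than $2^{n+2}$ nodes per output, each in time $O(NM)$,
and it writes at most $4^n$ pieces. So it costs $2^{O(n)}mNM$ in all cases.
Proposition~\ref{prop:global} then bounds both the expected time and the expected
number of pieces. As explained in Section~\ref{sec:problem}, any property takes
$\NY$ LPs per piece, and each has at most $4n+\NX$ constraints.
\end{proof}

\begin{remark}\label{rem:worst}
For box-like $P_Y$, we can alternate the steps of \alg{} with those of Fast
BATLLNN and stop when either one answers. The combined verifier satisfies
Theorem~\ref{thm:main}, and it also satisfies the bound \eqref{eq:old} per output
on every instance.
\end{remark}

\subsubsection{Comparison with \cite{batllnn} and \cite{bounding,reach}}
Fix $n$, $m$, $\NX$ and $\NY$, and take $M=N$, as in the experiments of
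\cite{batllnn}. The network then has order $N^2$ neurons, and \eqref{eq:old} is
$O(N^{n+4}\LP(N+\NX,n))$. For Gaussian noise with $D/\sigma=O(N^\alpha)$ and
$\alpha\ge0$, Theorem~\ref{thm:main} gives
\[
  O\big(N^{2+\alpha n}\log^{3n/2}N\big).
\]
For $\alpha=0$, this is linear in the size of the network up to logarithmic
factors, and each further property costs only $O(\log^{3n/2}N)$ in expectation.
The same cover describes the exact one-step reachable set of a linear system
controlled by $F$, from any polytope in $Q_0$. That set is a union of affine
images of an expected number of at most $K$ polytopes, in place of the
$O(m^nN^{2n}/n!)$ polytopes of \cite[Theorem 1]{reach}.

\section{Scalability}\label{sec:scale}

We now examine the dependence on the input dimension, on the network size and on
the noise level, in that order.

\subsection{Input Dimension}

Proposition~\ref{prop:switch} does not involve $n$. The dimension enters only
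through the number of sets $Q(c,r)$ needed to cover the inputs. Under Euclidean
bounds, the perceptron argument gives a covering whose size is independent of
$n$; this use of it is due to Zhang \cite{zhang}.

\begin{theorem}\label{thm:dimfree}
Let $F$ be $\kappa$-smoothed, with all weights of Euclidean norm at most $L$, and
let $P_X$ lie in a given Euclidean ball of radius $\Delta$. Put
\[
  K'=2(2mN+1)^{\tau},\qquad\tau=\big\lfloor(16000\,m\Lambda L\Delta)^2\big\rfloor .
\]
Given $\kappa$, one can compute an affine cover of $F$ on the ball whose expected
number of pieces is at most $K'$, and decide Problem~\ref{prob:main}, in expected
time $K'\cdot\big((nmNM)^{O(1)}+O(\NY\cdot\LP(4mN+\NX,n))\big)$. For Gaussian
noise,
\[
  K'\le2\exp\Big(O\big(m^2(L\Delta/\sigma)^2\log^2(2M)\log^2(2mN)\big)\Big).
\]
\end{theorem}
\begin{proof}
Let $x_0$ be the center of the ball and let $r=1/(16000\,m\Lambda)$. Consider the
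points $c=x_0+(r/L^2)(u_1+\dots+u_\tau)$, where each $u_p$ is zero, a weight, or
the negative of a weight. There are at most $(2mN+1)^\tau$ of them, and they do
not depend on the biases.

The sets $Q(c,r)$ cover the ball. Indeed, take $x$ in the ball and start from
$c=x_0$. As long as $x\notin Q(c,r)$, some signed weight $u$ has $u\cdot(x-c)>r$.
Adding $(r/L^2)u$ to $c$ then decreases $\|x-c\|^2$ by more than $r^2/L^2$. This
can happen at most $\lfloor(L\Delta/r)^2\rfloor=\tau$ times.

Apply Proposition~\ref{prop:local} to each $Q(c,r)$, growing the trees in full.
This takes time $4^{\chi(c,r)}(nmNM)^{O(1)}$. Since $\chi(c,r)\le mN$, each piece
has at most $4mN$ inequalities. By Proposition~\ref{prop:switch},
$\E\,4^{\chi(c,r)}\le\sum_{k\ge0}4^k8^{-k}=2$. The bound for Gaussian noise
follows from Proposition~\ref{prop:gauss}.
\end{proof}

Thus, for fixed $m$ and $L\Delta/\sigma$, an expected quasi-polynomial number of
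LPs suffices for exact verification, however large $n$ is.

\subsection{Network Size}

For $m=1$, $M=N$ and Gaussian noise with $\sigma\le D$, Theorem~\ref{thm:main}
gives $O((D/\sigma)\log^{3/2}N)^n$ pieces. Neither factor inside the power can be
improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Let
$N\ge N_0$, $n\le N^{1/3}/2$ and $0<D\le\sigma N^{1/4}$. Then there is a scalar
TLL NN of size $(N,N)$, with variation $D$ on $Q_0=[-1,1]^n$ and weights of norm
at most $D/2$, such that after Gaussian noise of standard deviation $\sigma$ is
added to its biases, its smallest affine cover on $Q_0$ has expected size at least
\[
  \big(c_0\,(D/\sigma)\ln^{3/2}N\big)^n .
\]
\end{theorem}
\begin{proof}
Put $k=\lfloor N^{1/3}\rfloor$ and $\lambda=D/2$. We first build a function $f_0$
of one variable, with $k$ disjoint selector sets of size $2k$. For each set, draw
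a center $\theta$ independently and uniformly from $[-1,1]$. Before noise, the
set consists of $k$ copies of $a+\lambda(x-\theta)$ and $k$ copies of
$a-\lambda(x-\theta)$, where $a$ is chosen below.

After noise, the minimum over this set is non-negative exactly on the possibly
empty interval $I=[\theta-\xi/\lambda,\ \theta+\xi'/\lambda]$. Here $\xi$ and
$\xi'$ are independent, with survival function $e^{-G}$, where
$G(s)=k\,g((s-a)/\sigma)$. Let
\[
  \pi(s)=e^{-G(s)-G(-s)},\qquad J=\int_0^1\pi(\lambda u)\,du .
\]
The function $\pi$ is even, and it is non-increasing on $[0,\infty)$ because $G$
is convex. The number $J$ depends continuously on $a$, and it tends to $0$ and $1$
as $a\to-\infty$ and $a\to\infty$. Choose $a$ so that $J=1/(3k)$.

\emph{Counting components.}
Fix $x\in(-1,0)$ and put $s=\lambda(\theta-x)$. Given $\theta$, the probability
that $x\in I$ is $\pi(s)$, and the density at $x$ of the left endpoint of $I$, on
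the event $I\neq\emptyset$, is $\lambda G'(s)\pi(s)$. The range of $\theta-x$
contains $[0,1]$ and is contained in $[-1,2]$. Averaging over $\theta$, we find
that $\Pr[x\in I]\le3J/2=1/(2k)$ and that the density is at least
$\lambda G'(0)J/2$. In particular, the other $k-1$ intervals, which are
independent of $I$, all miss $x$ with probability at least $1/2$.

A left endpoint in $(-1,0)$ that lies in no other interval is the right end of a
connected component of $\{x\in[-1,1]:f_0(x)<0\}$. The expected number of these
components is therefore at least
\begin{equation}\label{eq:components}
  k\cdot\frac{\lambda G'(0)J}{2}\cdot\frac12=\frac{D\,G'(0)}{24}.
\end{equation}

\emph{Estimating $G'(0)$.}
Let $\kappa$ be as in Proposition~\ref{prop:gauss}. For $0\le s\le1/(2\kappa)$,
\eqref{eq:growth} gives $G(s)\le2G(0)+1$, and so $\pi(s)\ge e^{-3G(0)-1}$. Hence
\[
  \frac1{3k}=J\ge\min\Big\{1,\frac1{\kappa D}\Big\}\,e^{-3G(0)-1}.
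\]
Since $\kappa D=O(N^{1/4}\sqrt{\ln N})$, it follows that $e^{3G(0)}\ge N^{1/13}$
for large $N$. That is, $G(0)\ge(\ln N)/39$.

Define $u$ by $k\,g(-u)=(\ln N)/39$, so that $-a/\sigma\ge-u$. For large $N$ we
have $\Psi(u)\le g(-u)\le N^{-1/4}$, so $u=\Omega(\sqrt{\ln N})$ by
\eqref{eq:mills}. Using \eqref{eq:mills} again, together with
$p/(1-p)\ge-\ln(1-p)$, we get
\[
  G'(0)\ge\frac k\sigma\,g'(-u)
  \ge\frac k\sigma\cdot\frac{u\Psi(u)}{1-\Psi(u)}
  \ge\frac{ku}\sigma\,g(-u)
  =\Omega\Big(\frac{\ln^{3/2}N}{\sigma}\Big).
\]
So \eqref{eq:components} is at least $c_0(D/\sigma)\ln^{3/2}N$.

\emph{Passing to dimension $n$.}
Let $f(x)=\max_{l\in[n]}f_l(x_l)$, where the $f_l$ are independent copies of
$f_0$. This uses $2nk^2\le N$ functions and $nk\le N$ selector sets. We pad it to
size $(N,N)$ with unused constant functions and repeated sets. The set
$S=\{x\in Q_0:f(x)<0\}$ is the product of the sets $\{f_l<0\}\cap[-1,1]$, so its
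expected number of components is at least $(c_0(D/\sigma)\ln^{3/2}N)^n$. Fix a
choice of the centers for which the expectation over the noise is at least this
large. A piece of an affine cover meets $S$ in a convex set, so it meets at most
one component.
\end{proof}

\begin{remark}
Take $n=\lfloor c_0^2\ln^3N\rfloor$ and $D=2\sigma/\sqrt n$. Then $L=D/2$ and
$\Delta=\sqrt n$ satisfy $L\Delta=\sigma$, and the smallest affine cover has
expected size at least $2^n=\exp(\Omega(\log^3N))$. So the number of pieces in
Theorem~\ref{thm:dimfree}, which is $\exp(O(\log^4N))$ in this case, cannot be
made polynomial.
\end{remark}

\subsection{Noise Level}

Theorem~\ref{thm:lower} concerns verifiers that construct an affine cover. There
is also an obstacle for arbitrary verifiers, even with a single box-like
constraint. It comes from Chan's encoding of cliques by unions of boxes
\cite{chan}, which survives noise.

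\begin{proposition}
Given a graph on $[q]$ and an integer $n\ge2$, one can construct in polynomial
time a scalar TLL NN with $N=2nq$, $M\le n^2q^2$ and variation $D=q$ on
$Q_0=[0,q]^n$ that has the following property. After Gaussian noise with
$\sigma=1/(4\sqrt{2\ln(20N)})$ is added to its biases, with probability at least
$9/10$ it is non-negative on $Q_0$ if and only if the graph has no clique of size
$n$.
\end{proposition}
\begin{proof}
For $l\in[n]$ and $u\in[q]$, take the two functions $x_l-u+5/4$ and $u+1/4-x_l$.
For each $l<l'$ and each ordered pair $(u,u')$ of equal or non-adjacent vertices,
form a selector set from the four functions of $(l,u)$ and $(l',u')$.

Every $x\in Q_0$ lies in some box $\prod_l[u_l-1,u_l]$. If $u_1,\dots,u_n$ do not
form a clique of size $n$, then some selector set has all four values at least
$1/4$ there. If they do, then at the center of that box every selector set has a
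value at most $-1/4$. So the equivalence holds whenever every bias changes by less
than $1/4$. This fails with probability at most $2Ne^{-1/(32\sigma^2)}=1/10$.
\end{proof}

Since the clique problem is W[1]-hard in $n$, one should not expect any verifier
to replace the power $(D/\sigma)^n$ in \eqref{eq:new} by a power independent of
$n$.

\end{document}
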